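# Sketching Error Makes Singular Value Projection Converge at Arbitrarily Small Step-Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singular value projection (SVP) recovers a low-rank matrix by alternating a gradient step with a truncated SVD. Its global guarantees need a step-size of order one, whereas the usual safe step $1/\|\mathcal A\|^2$ tends to zero with the sampling ratio. At such steps, SVP with an exact SVD can stall forever on nearly isometric problems. We show that the error of a randomized SVD removes this obstruction. With no oversampling and logarithmically many power iterations, SVP converges linearly from every starting point, at every step-size $\mu\le 1/2$, whenever $\delta_{2r}<1/2$. The rate does not involve the spectrum of the unknown matrix, and its dependence on $\mu$ is optimal up to logarithms. The isometry threshold $1/2$ cannot be raised, and one column of oversampling makes the statement false.

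## 1 Introduction

Let $X^\star\in\mathbb R^{m\times n}$ have rank at most $r$, and suppose we observe $\mathbf y=\mathcal AX^\star+\boldsymbol\varepsilon\in\mathbb R^p$, where $\mathcal A$ is linear and $\boldsymbol\varepsilon$ is noise. The natural estimate solves

$$\text{minimize } f(X):=\tfrac12\|\mathcal AX-\mathbf y\|_2^2\quad\text{subject to }\operatorname{rank}X\le r. \tag{1}$$

SVP [JMD10] is projected gradient descent for (1). Becker, Cevher and Kyrillidis [BCK13] run it in low memory by replacing the projection with a randomized SVD, so that the gradient is never formed.

Two step-sizes appear in their paper. The theorem uses a step of order one, set by the restricted isometry constant $\delta_{2r}$ and its higher-order versions. The reported experience is that steps up to about $2/\|\mathcal A\|^2$ converge reliably. These scales are far apart, since restricted isometry forces $\|\mathcal A\|^2\gtrsim mn/p$. A small step is a real hazard for hard thresholding, because a missing component may never become large enough to displace a wrong one.

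Existing global results avoid this regime. SVP converges with step $1/(1+\delta_{2r})$ when $\delta_{2r}<1/3$ [JMD10, ZBL21]. A small step $\mu$ is permitted if the working rank is inflated by a factor of order $\mu^{-2}$ [JTK14], or $\mu^{-1}$ with a different thresholding rule [LB20]. At $\mu\approx p/mn$ this gives up the memory savings. For tight frames, the step $1/\|\mathcal A\|^2$ turns SVP into alternating projections, for which there is a local theory [Luk13]. The global condition of [HLN14], transposed to matrices, requires $p>mn/2$. Analyses of inexact projections [BCK13, HIS16] keep the large step and treat the inexactness as a cost.

A second line of work studies the landscape of (1) and of its factored form [HLB20]. Spurious local minima are absent when $\delta_{2r}<1/2$, and this is sharp [ZJSL18, Zha21, MZ26]. Saddle points can be escaped by adding isotropic noise [JGN+17, CB19], or by using the noise of stochastic gradients [DKLH18]. The resulting guarantees for (1) deteriorate with the condition number $\sigma_1(X^\star)/\sigma_r(X^\star)$ [GJZ17, ZBL21]. Preconditioning removes the condition number from the rate, but the guarantee of [TMC21] needs a spectral initialization and an isometry constant that shrinks with the condition number.

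We ask whether the error of the randomized SVD can itself be the reason for convergence. The answer is yes. We prove that randomized SVP without oversampling converges globally and linearly at every step-size $\mu\le1/2$, up to the landscape threshold $\delta_{2r}<1/2$. It needs no added noise, initialization or rank inflation, and neither the hypotheses nor the rate involve the condition number. In particular, randomized alternating projections converge globally from a near-minimal number of measurements. With an exact SVD both statements are false.

## 2 Preliminary material

Notation: we assume $1\le r<m\le n$. The operator, Frobenius, nuclear and Schatten-$s$ norms are $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{(s)}$. We write $Z_r$ for a best rank-$r$ approximation of $Z$, and $H=\mathcal A^*\mathcal A$.

### 2.1 R-RIP

**Definition 1** ([RFP10]). The rank restricted isometry constant $\delta_s$ is the least $\delta$ such that
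$$(1-\delta)\|X\|_F^2\le\|\mathcal AX\|_2^2\le(1+\delta)\|X\|_F^2\quad\text{whenever }\operatorname{rank}X\le s.$$

Suppose $\delta_{2r}\le\delta$ and put $\beta=1+\delta$. Summing over rank-one pieces gives, for all $E$ and $\mathbf z$,

$$\|\mathcal AE\|_2\le\sqrt\beta\,\|E\|_*,\qquad \|\mathcal A^*\mathbf z\|\le\sqrt\beta\,\|\mathbf z\|_2. \tag{2}$$

### 2.2 Approximate singular value computations

The routine `RandomizedSVD` [HMT11, BCK13] has an oversampling parameter $\rho$ and performs $q$ power iterations. Given $Z$, it draws a standard Gaussian $\Omega\in\mathbb R^{n\times(r+\rho)}$ and returns $(P_QZ)_r$, where $P_Q$ projects orthogonally onto the range of $(ZZ^T)^qZ\Omega$. The output is almost surely exact if $\operatorname{rank}Z\le r+\rho$.

Our positive results take $\rho=0$. We then write $\mathcal R(Z)=P_QZ$ for the output, and set
$$k=2q+1 .$$

The error of $\mathcal R$ has a closed form. Let $\operatorname{rank}Z>r$. Choose orthogonal $U,V$ with $U^TZV=\operatorname{diag}(S,N)$, where the $r\times r$ block $S$ carries the $r$ largest singular values. The blocks need not be diagonal. Split $V^T\Omega$ into its first $r$ rows $\Omega_1$ and the remaining rows $\Omega_2$, and let $\Gamma=\Omega_2\Omega_1^{-1}$. In these coordinates the sketched range is the graph of

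$$K=A\Gamma B,\qquad A=(NN^T)^qN,\qquad B=S^{-1}(SS^T)^{-q}. \tag{3}$$

The projector onto this graph is $P_K=\binom IK(I+K^TK)^{-1}\binom IK^T$. Since $P_K$ fixes $\binom{S}{KS}$, we have $\mathcal R(Z)-Z_r=U\Xi V^T$ with

$$\Xi=(I-P_K)\begin{pmatrix}0&0\\KS&0\end{pmatrix}+(P_K-P_0)\begin{pmatrix}0&0\\0&N\end{pmatrix}. \tag{4}$$

## 3 Algorithm

Starting from any $X_0$ of rank at most $r$, we iterate

$$Z_i=X_i-\mu\nabla f(X_i),\qquad X_{i+1}=\mathcal R(Z_i), \tag{5}$$

with a fresh $\Omega$ at each step. This is the scheme of [BCK13] with $\rho=0$, without momentum or additional constraints. Our $f$ is half of theirs, so our $\mu$ is twice theirs.

An iteration multiplies $Z_i$ or $Z_i^T$ by $2q+2$ blocks of $r$ vectors. If $\mathcal A$ and $\mathcal A^*$ can be applied in factored form, the storage is $O(r(m+n)+p)$.

## 4 Convergence

**Theorem 1 (Convergence at every small step).** For each $\delta\in[0,1/2)$ there is a constant $C_0=C_0(\delta)$ with the following property. Suppose that
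$$\delta_{2r}\le\delta,\qquad 0<\mu\le\tfrac12,\qquad k=2q+1\ge C_0\log(n/\mu).$$
Then for all $X^\star$ and $X_0$ of rank at most $r$, all $\boldsymbol\varepsilon$, and all $i\ge0$, the iterates (5) satisfy

$$\mathbb Ef(X_i)\le 3e^{-\chi i}f(X_0)+C_0\|\boldsymbol\varepsilon\|_2^2,\qquad \chi=\frac{\mu}{32\,r\,k^{24}}. \tag{6}$$

The expectation is over the sketches only. The proof is in Appendix A.

**Corollary 1.** Under the same hypotheses,
$$\mathbb E\|X_i-X^\star\|_F^2\le36e^{-\chi i}\|X_0-X^\star\|_F^2+C(\delta)\|\boldsymbol\varepsilon\|_2^2 .$$
If $\boldsymbol\varepsilon=0$, then $X_i\to X^\star$ almost surely.

*Proof.* The R-RIP gives $\|X_i-X^\star\|_F^2\le8f(X_i)+4\|\boldsymbol\varepsilon\|_2^2$ and $f(X_0)\le\frac32\|X_0-X^\star\|_F^2+\|\boldsymbol\varepsilon\|_2^2$. Insert these in (6). Without noise, the expected squared errors are summable. ∎

**Corollary 2 (The safe step).** Let $\delta_{2r}\le\delta<1/2$, $\|\mathcal A\|^2\ge2$ and $\boldsymbol\varepsilon=0$. With $\mu=1/\|\mathcal A\|^2$ and a suitable $q=O(\log n)$, the expected squared error falls by a factor $\epsilon\le1/2$ within
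$$O\big(r\|\mathcal A\|^2\log^{24}n\,\log(1/\epsilon)\big)$$
iterations. The constants depend only on $\delta$.

*Proof.* By (2), $1/\mu\le\beta n$, so $k=O(\log n)$ is admissible. ∎

If $\mathcal A\mathcal A^*$ is a multiple of the identity, this step makes $Z_i$ the orthogonal projection of $X_i$ onto $\{X:\mathcal AX=\mathbf y\}$. Corollary 2 is then a global convergence theorem for alternating projections with a randomized SVD.

The factor $\mu$ in the rate is unavoidable. For $\mathcal A$ the identity, no noise and $X_0=0$, the iterates are $X_i=(1-(1-\mu)^i)X^\star$. The power $k^{24}$ comes from generous bookkeeping, and we do not know whether the factor $r$ is needed. The theorem does not claim that small steps are faster than large ones.

## 5 Examples

### 5.1 Application: quantum tomography

Let $X^\star$ be a real $n\times n$ density matrix of rank at most $r$. Each Pauli observable is real after multiplication by a phase, so Pauli sampling fits our setting.

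By [Liu11, Theorem 2.1], $p=O(rn\log^6n)$ independent uniform Pauli observables, normalized so that $\mathbb EH=I$, give $\delta_{2r}\le1/4$ with high probability. We have $\|\mathcal A\|^2\ge n^2/p$, so Corollary 2 applies when $p\le n^2/2$. Splitting a matrix into pieces of rank $2r$ shows that $\|\mathcal A\|^2\le\beta\lceil n/2r\rceil$. Hence the safe step recovers every such state, from any start, in $O(n\log^{24}n\,\log(1/\epsilon))$ iterations.

### 5.2 Exact or oversampled projections can fail

**Proposition 1.** Let $0<\mu<c\le1/3$ and $r=2$.

(a) There is a noiseless problem with $\delta_4\le\sqrt2c$ on which SVP with an exact SVD, started at $0$, has $\|X_i-X^\star\|_F\ge1$ for all $i$. The same holds almost surely for `RandomizedSVD` with any $\rho\ge1$ and any $q$.

(b) If $L=1/\mu$ is an integer, the statement about the exact SVD also holds for operators on $\mathbb R^{n\times n}$ with $p=n^2/L$, $\mathcal A\mathcal A^*=LI$ and $\delta_4\le\sqrt2c+o(1)$, as $n\to\infty$ through multiples of $L$.

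*Proof.* (a) On $3\times3$ matrices, let $H_0$ fix the off-diagonal entries and act on the diagonal by
$$(x_1,x_2,x_3)\mapsto(x_1+cx_3,\;x_2+cx_3,\;x_3+cx_1+cx_2).$$
Its eigenvalues are $1$ and $1\pm\sqrt2c$. Take $\mathcal A=H_0^{1/2}$ and $X^\star=\operatorname{diag}(1/c,1,0)$. From $X=\operatorname{diag}(a,0,b)$, the gradient step gives
$$Z=\operatorname{diag}\big((1-\mu)a+\mu(1/c-cb),\ \ \mu(1-cb),\ \ (1-\mu)b+\mu(1+c-ca)\big).$$
By induction from $a=b=0$, the three entries of every $Z_i$ lie in $(\mu,1/c]$, $(0,\mu]$ and $(\mu,1+c]$ respectively. So the middle entry is always discarded. Since $\operatorname{rank}Z_i\le r+1$, any oversampling reproduces the exact SVD.

(b) Let $\mathcal V$ be the space of matrices supported on the upper left $3\times3$ corner. Let $\mathcal E$ map $\mathcal V$ isometrically into the diagonal matrices supported outside the corner, with $\|\mathcal EX\|=O(n^{-1/2})\|X\|_F$. Define nine measurements by
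$$\mathcal A_1^*=H_0^{1/2}+\mathcal E(LI-H_0)^{1/2}.$$
For the remaining $p-9$, take $\sqrt L$ times a uniformly random orthonormal system in $(\mathcal V\oplus\mathcal E\mathcal V)^\perp$. Then $\mathcal A\mathcal A^*=LI$.

A unit matrix of rank at most four has a component of size $O(n^{-1/2})$ in $\mathcal E\mathcal V$. With high probability, the random measurements preserve the squared norm of its component in $(\mathcal V\oplus\mathcal E\mathcal V)^\perp$ up to $o(1)$, uniformly over such matrices. This is the usual concentration and net argument [RFP10], since $p/n\to\infty$. The bound on $\delta_4$ follows.

Along the bounded orbit in (a), the gradient acquires only a diagonal term outside the corner, of operator norm $O(n^{-1/2})$. The truncation discards it, so the orbit is unchanged. ∎

Here $\sqrt2c<1/2$, so Theorem 1 covers these same problems once $\rho=0$. The examples are not generic, but they rule out any bound like (6) for exact or oversampled projections.

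### 5.3 The threshold 1/2

Above $1/2$ there are spurious local minima of the kind found in [ZJSL18], and the sketch leaves them only very slowly.

**Proposition 2.** For each $\delta\in(1/2,1)$ there are a noiseless problem with $r=1$ and $\delta_2=\delta$, a point $X_0$, and a constant $C$ such that, for every $\mu\le1/C$ and every $q$,
$$\mathbb Ef(X_i)\ge\tfrac12f(X_0)>0\qquad\text{for all } i\le(C\mu)^{-2q}/C .$$

The proof is in Appendix A. Taking $q$ of order $\log(1/\mu)$, $i=\lceil\mu^{-2}\rceil$ and $\mu\to0$ shows that Theorem 1 fails for every $\delta>1/2$.

## 6 Conclusion

At small step-sizes, a randomized SVD gives SVP a global guarantee that an exact SVD cannot give. The guarantee holds throughout the range $\delta_{2r}<1/2$ and does not depend on the conditioning of $X^\star$.

Our analysis does not cover the configuration used in the experiments of [BCK13], which has momentum and oversampling. Proposition 1(a) excludes oversampling for general operators, but it relies on a gradient of small rank. Whether a little oversampling is harmless for strongly compressive tight frames remains open.

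## Appendix A. Proofs

The proof of Theorem 1 has three parts. First, the variance of the sketch pays for its inaccuracy, so $f$ decreases in proportion to the expected squared movement. Second, a point where little movement occurs is close to an unstable fixed point of exact SVP. Third, the sketching error triggers that instability.

Throughout, $c$, $C$ and the constants in $O(\cdot)$ depend only on $\delta$. The hypothesis on $k$ gives $k\ge C_0$ and $n,1/\mu\le e^{k/C_0}$, and we take $C_0$ as large as needed. In particular, $n^{1/k}\le2$ and

$$\iota:=e^{-k/100}\le\frac1{128\,rk^{24}} .$$

### A.1 One step of the sketch

**Lemma 1.** Let $A,B$ be fixed matrices with $s=\|A\|_F\|B\|_F>0$. Then
$$\mathbb P(\|A\Gamma B\|_F>us)\le 32/u\quad\text{for all }u>0,$$
and
$$c\min(1,s^2)\le\mathbb E\min(1,\|A\Gamma B\|_F^2)\le64s .$$

*Proof.* For unit vectors $a,b$, the variable $a^T\Gamma b$ is standard Cauchy. Indeed, given $\Omega_1$ it is centered Gaussian with standard deviation $\|\Omega_1^{-1}b\|_2$. By rotation invariance we may take $b=e_1$. The reciprocal of this deviation is then the distance from the first row of $\Omega_1$ to the span of the others, which is distributed as $|N(0,1)|$.

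Let $g,g'$ be independent standard Gaussian vectors and set $\zeta=g^TA\Gamma Bg'$. Then $\zeta$ is distributed as $\|A^Tg\|_2\|Bg'\|_2$ times an independent Cauchy variable. Hence $\mathbb P(|\zeta|>us)\le1/u$. The Paley–Zygmund inequality, applied to the two norms, gives $\mathbb P(|\zeta|\ge s/4)\ge c$.

Given $\Gamma$, the second moment of $\zeta$ is $\|A\Gamma B\|_F^2$ and the fourth is at most $9\|A\Gamma B\|_F^4$. So $|\zeta|\ge\frac12\|A\Gamma B\|_F$ with conditional probability at least $1/16$. This proves the tail bound, and integrating it gives the upper bound on the expectation.

Finally, conditional Chebyshev gives $c\le\mathbb P(\|A\Gamma B\|_F\ge c's)+16c'^2$. A small $c'$ yields the lower bound. ∎

For $\operatorname{rank}Z>r$, define
$$\lambda=\sigma_{r+1}(Z),\qquad\theta=\|N\|_{(2k)}\|S^{-1}\|_{(2k)},\qquad \mathrm{Var}=\mathbb E\|\mathcal R(Z)-\mathbb E\mathcal R(Z)\|_F^2 .$$
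In (3) we have $\|A\|_F\|B\|_F=\theta^k$.

**Lemma 2.** If $\operatorname{rank}Z>r$, then

$$\mathbb E\|\mathcal R(Z)-Z\|_F^2-\|Z_r-Z\|_F^2\le\tfrac18\mathrm{Var}+\iota\lambda^2, \tag{7}$$

$$\mathbb E\|\mathcal R(Z)-Z_r\|_F^2+\lambda^2\min(1,\theta^{2k})\le C(\mathrm{Var}+\iota\lambda^2). \tag{8}$$

*Proof.* Take $Z$ diagonal with entries $\sigma_1\ge\dots\ge\sigma_m$. Changing the signs of rows of $\Omega$ shows that $\mathbb EP_Q$ is diagonal. Its entries $\pi_i$ sum to $r$, and
$$\mathrm{Var}=\sum_i\pi_i(1-\pi_i)\sigma_i^2.$$

If $g_i^T$ are the rows of $\Omega$, then $(P_Q)_{ii}=\sigma_i^{2k}g_i^T(\sum_l\sigma_l^{2k}g_lg_l^T)^{-1}g_i$. This is nondecreasing in $\sigma_i$ and nonincreasing in every other $\sigma_l$. Exchanging two weights therefore shows that $\pi_1\ge\dots\ge\pi_m$. With $M=\sum_{j\le r}(1-\pi_j)=\sum_{i>r}\pi_i$, we get

$$\sum_i\pi_i(1-\pi_i)\ge\pi_rM+(1-\pi_r)M=M. \tag{9}$$

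Call an index *far* if $|\sigma_i^2-\lambda^2|>\lambda^2/20$. The sketched range is the graph of $K$, and its orthogonal complement is the graph of $-K^T$. Hence $1-(P_Q)_{jj}\le\|Ke_j\|_2^2$ for $j\le r$, and $(P_Q)_{ii}\le\|K^Te_{i-r}\|_2^2$ for $i>r$. By Lemma 1,
$$1-\pi_j\le64\sqrt n(\lambda/\sigma_j)^k,\qquad\pi_i\le64\sqrt n(\sigma_i/\lambda)^k .$$
It follows that
$$F:=\sum_{\text{far }j\le r}(1-\pi_j)\sigma_j^2+\sum_{\text{far }i>r}\pi_i\lambda^2\le Cn^{3/2}e^{-k/50}\lambda^2\le\tfrac12\iota\lambda^2 .$$
By (9), $\mathrm{Var}\ge0.95(\lambda^2M-F)$. The left side of (7) equals
$$\sum_{j\le r}(1-\pi_j)(\sigma_j^2-\lambda^2)+\sum_{i>r}\pi_i(\lambda^2-\sigma_i^2)\le\tfrac1{10}\lambda^2M+F,$$
and (7) follows.

For (8), note that
$$\mathbb E\|\mathcal R(Z)-Z_r\|_F^2=\sum_{j\le r}(1-\pi_j)\sigma_j^2+\sum_{i>r}\pi_i\sigma_i^2\le3\lambda^2M+F,$$
while Lemma 1 gives
$$M=\mathbb E\operatorname{tr}\big[K^TK(I+K^TK)^{-1}\big]\ge\tfrac12\mathbb E\min(1,\|K\|_F^2)\ge c\min(1,\theta^{2k}).\qquad∎$$

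Now let $D_i=X_{i+1}-X_i$. Expanding $f$ and using the R-RIP,

$$f(X_{i+1})\le f(X_i)+\frac{\|X_{i+1}-Z_i\|_F^2-\|X_i-Z_i\|_F^2-(1-\mu\beta)\|D_i\|_F^2}{2\mu}. \tag{10}$$

Here $1-\mu\beta\ge1/4$ and $\|X_i-Z_i\|_F\ge\|(Z_i)_r-Z_i\|_F$. Given $X_i$, we have $\mathrm{Var}\le\mathbb E\|D_i\|_F^2$. Also $\lambda^2\le\mu^2\|\nabla f(X_i)\|^2\le3\mu^2f(X_i)$ by (2). So (7) yields

$$\mathbb E[f(X_{i+1})\mid X_i]\le(1+2\mu\iota)f(X_i)-\frac1{16\mu}\mathbb E\big[\|D_i\|_F^2\mid X_i\big]. \tag{11}$$

This also holds when $\operatorname{rank}Z_i\le r$, since the sketch is then exact.

### A.2 Approximate fixed points

The next lemma is a quantitative form, for SVP, of the geometry behind the threshold $1/2$ in [Zha21, MZ26]. Splitting the error into tangent and normal parts follows that line of work.

**Lemma 3.** Let $Y=Z_r$ and $\Delta=Y-X^\star\ne0$. Suppose that
$$|\langle H\Delta+(Z-Y)/\mu,\,E\rangle|\le(\tfrac12-\delta)\|\Delta\|_F\|E\|_F$$
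for every $E$ of rank at most $2r$. Then
$$\sigma_{r+1}(Z)\ge\frac{\mu\|\Delta\|_F}{2\sqrt r},\qquad\sigma_{r+1}(Z)\ge\tfrac32\mu\,\sigma_r(Z).$$

*Proof.* Scale so that $\|\Delta\|_F=1$, and use coordinates with $Z=\operatorname{diag}(S,N)$. Let $G$ be the lower right block of $X^\star$. Write $\Delta=\Delta_1+\Delta_2$ with $\Delta_2=-\operatorname{diag}(0,G)$. Put $a=\|\Delta_1\|_F$ and $b=\|\Delta_2\|_F$, so that $a^2+b^2=1$.

The columns of $\Delta_1$ and $\Delta_2$ lie in the span of $e_1,\dots,e_r$ and the range of $X^\star$. So every combination of $\Delta_1,\Delta_2$ has rank at most $2r$, and the compression of $H-I$ to their span has norm at most $\delta$.

The projection of $-(Z-Y)/\mu$ onto that span is $\gamma\Delta_2/b$, where $\gamma=\langle N,G\rangle/(\mu b)$. If $b=0$, read both as zero. The hypothesis now gives
$$a^2+(b-\gamma)^2\le\tfrac14 .$$
Thus $a\le1/2<b$, and

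$$\gamma\ge\sqrt{1-a^2}-\sqrt{\tfrac14-a^2}\ge\max(\tfrac12,\tfrac32a). \tag{12}$$

The bound $1/2$ holds because the middle expression increases with $a$. The bound $\frac32a$ reduces, after squaring, to $4a\sqrt{1/4-a^2}\le a^2+4(1/4-a^2)$.

We have $\mu\gamma b\le\sigma_{r+1}\|G\|_*$ and $\|G\|_*\le\sqrt r\,b$. This proves the first claim, and in particular $\sigma_r>0$. By (12), the second claim follows once we show that $\sigma_r\|G\|_*\le ab$.

Choose $O$ with $\|O\|\le1$ and $\langle O,G\rangle=\|G\|_*$. Then $Y$ is a best rank-$r$ approximation of $\operatorname{diag}(S,\sigma_rO)$. Compare it with the matrix obtained from $X^\star$ by multiplying its last $m-r$ rows and its last $n-r$ columns by $t\in(0,1]$. That matrix has rank at most $r$, so
$$\|\sigma_rO\|_F^2\le a^2+\|\sigma_rO-t^2G\|_F^2,\qquad\text{that is,}\qquad2t^2\sigma_r\|G\|_*\le a^2+t^4b^2 .$$
Letting $t\to0$ excludes $a=0$. Taking $t^2=a/b$ finishes the proof. ∎

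### A.3 Escape

**Lemma 4.** There is $C_1=C_1(\delta)$ such that the following holds. If $f_0=f(X_0)>C_1\|\boldsymbol\varepsilon\|_2^2$, then there is an integer $\tau=\tau(X_0)\in[1,k^3/\mu]$ with

$$\sum_{i<\tau}\mathbb E\|D_i\|_F^2\ge\tau\,\frac{\mu^2f_0}{rk^{24}}. \tag{13}$$

*Proof.* Assume that (13) fails for $\tau=1$. We will compare two coupled runs, as in [JGN+17]. The new difficulties are that the perturbation depends on the state, may be superpolynomially small, and is far from isotropic.

**Step 1: locating the point.** Let $Y=(Z_0)_r$ and $\Delta=Y-X^\star$. By (8) and the triangle inequality,

$$\|Y-X_0\|_F+\lambda\min(1,\theta^k)\le Ck^{-12}\mu\sqrt{f_0/r}. \tag{14}$$

If $\operatorname{rank}Z_0\le r$, this holds directly with $\lambda=0$.

Since $\sqrt{2f_0}\le\sqrt\beta(\|\Delta\|_F+\|Y-X_0\|_F)+\|\boldsymbol\varepsilon\|_2$, we have $\|\Delta\|_F\ge\sqrt{f_0}$ when $C_0$ and $C_1$ are large. Moreover,
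$$H\Delta+(Z_0-Y)/\mu=(\mu^{-1}I-H)(X_0-Y)+\mathcal A^*\boldsymbol\varepsilon .$$
Tested against a unit matrix of rank at most $2r$, the right side is at most $(Ck^{-12}+\sqrt{\beta/C_1})\sqrt{f_0}$. So Lemma 3 applies, and in particular $\operatorname{rank}Z_0>r$.

Rescale the problem so that $\sigma_r(Z_0)=1$, which does not affect (13). Write $\omega=\sigma_{r+1}(Z_0)$. Lemma 3 and (14) give

$$\omega\ge\tfrac12\mu\sqrt{f_0/r},\qquad\omega\ge\tfrac32\mu,\qquad\|Y-X_0\|_F\le Ck^{-12}\omega,\qquad\theta^k\le Ck^{-12}. \tag{15}$$

We have $\omega\le\theta\le2\omega$. As $\theta^k\le1/4$, it follows that $1-\omega\ge1/k$. Also
$$\nu:=\max(\theta,\tfrac12)^k\le Ck^{-12}\omega^2 .$$
Indeed, if $\theta>1/2$ then $\omega\ge1/4$, and otherwise $\nu=2^{-k}\le k^{-12}\mu^2$.

Set
$$\eta=k^{-7},\qquad\tau=\lceil k^3/\omega\rceil\le k^3/\mu,\qquad u=k\tau .$$
Then $u\nu\le Ck^{-8}\omega$. We will show that, with probability at least $1/3$, the iterates leave the Frobenius ball of radius $\eta$ about $Y$ by time $\tau$.

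**Step 2: linearizing the exact step.** Use coordinates in which $Z_0=\operatorname{diag}(S_0,N_0)$ is diagonal, with entries $\sigma_i$. Let $T$ be the space of block matrices $x$ with $x_{22}=0$. Its elements have rank at most $2r$. Put
$$\varphi(x)=\operatorname{diag}\big(0,\;x_{21}(S_0+x_{11})^{-1}x_{12}\big),\qquad X(x)=Y+x+\varphi(x).$$
Every matrix $X$ of rank at most $r$ with $\|X-Y\|_F\le1/2$ equals $X(x)$ for $x=P_T(X-Y)$. On $\|x\|_F\le1/2$, the first three derivatives of $\varphi$ are bounded by absolute constants, with arguments measured in Frobenius norm and values in *nuclear* norm. Also $D\varphi(0)=0$.

Let $H_T$ be the compression of $H$ to $T$. Define the symmetric operator $W$ on $T$ by
$$\langle x,Wx\rangle=2\langle N_0,x_{21}S_0^{-1}x_{12}\rangle.$$
For $i\le m-r$ and $j\le r$, it exchanges the entries $(r+i,j)$ and $(j,r+i)$ and multiplies them by $\omega_{ij}=\sigma_{r+i}/\sigma_j$. It annihilates all other entries. Thus $\|W\|=\omega$ and $\|(I-W)^{-1}\|\le k$. Let
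$$J=(I-W)^{-1}(I-\mu H_T).$$

Suppose that $x,x',w,w'\in T$ have norm at most $2\eta$, and that exact SVP sends $X(x)$ to $X(w)$ and $X(x')$ to $X(w')$. We claim that

$$\|w'-w-J(x'-x)\|_F\le Ck^2\omega\eta\,\|x'-x\|_F . \tag{16}$$

Write $g(x)=\mu\nabla f(X(x))$. Stationarity of the projection reads $w-x=-R^{-1}\Psi$, where
$$R=I+D\varphi(w)^*\int_0^1D\varphi(x+s(w-x))\,ds,\qquad\Psi=P_Tg(x)+D\varphi(w)^*g(x).$$
Regard $R$ and $\Psi$ as functions of independent variables $x,w$ of norm at most $2\eta$. Both $R-I$ and its derivative are $O(\eta)$. Next,
$$g(x)+\operatorname{diag}(0,N_0)=\mu H(X(x)-X_0)+(X_0-Y).$$
By (2), the R-RIP and (15), this matrix has operator norm $O(\omega\eta)$, and its projection on $T$ has Frobenius norm $O(\omega\eta)$. Pairing operator norms with the nuclear bounds on $\varphi$, we obtain
$$\Psi=O(\omega\eta),\qquad\partial_x\Psi=\mu H_T+O(\mu\eta),\qquad\partial_w\Psi=-W+O(\omega\eta).$$
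The mean value theorem now gives
$$(I-W)(w'-w)=(I-\mu H_T)(x'-x)+O(\omega\eta)\big(\|x'-x\|_F+\|w'-w\|_F\big).$$
This first implies $\|w'-w\|_F\le2k\|x'-x\|_F$, and then (16).

**Step 3: coupling the sketches.** Let $Z,Z'$ be within $4\eta$ of $Z_0$ in operator norm. We claim that the errors $\xi=\mathcal R(Z)-Z_r$ and $\xi'=\mathcal R(Z')-Z'_r$ can be coupled so that, with probability at least $1-C/u$,

$$\|\xi\|_F,\ \|\xi'\|_F\le Cu\nu,\qquad\|\xi'-\xi\|_F\le Cku\nu\,\|Z'-Z\| . \tag{17}$$

Write $\ell=\|Z'-Z\|$. Along the segment from $Z$ to $Z'$, the gap $\sigma_r-\sigma_{r+1}$ is at least $1/(2k)$. By Wedin's perturbation bound [Wed72], the projector $P$ onto the leading left singular subspace moves smoothly, with $\|\dot P\|\le Ck\ell$. Transport the left frame by $\dot U=(\dot PP-P\dot P)U$, and the right frame likewise.

The matrix $U^TZV$ stays block diagonal, while $U^T\dot U$ and $V^T\dot V$ have zero diagonal blocks. Hence $\dot S$ and $\dot N$ are the diagonal blocks of $U^T(Z'-Z)V$. At the endpoints, therefore,
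$$\|S'-S\|,\ \|N'-N\|\le\ell,\qquad\|U'-U\|,\ \|V'-V\|\le Ck\ell .$$
Couple the sketches by $V^T\Omega=V'^T\Omega'$, so that they share $\Gamma$.

Let $a=\max(\|N\|_{(2k)},\|N'\|_{(2k)})$ and $b=\max(\|S^{-1}\|_{(2k)},\|S'^{-1}\|_{(2k)})$. Weyl's inequality gives $b\in[1/2,3]$ and $ab\le\theta+C\eta$. Hence $(ab)^{k-1}\le C\nu$. By Hölder's inequality for Schatten norms and telescoping,
$$\|A\|_F\le a^k,\quad\|B\|_F\le Cb^k,\quad\|A'-A\|_F\le Cka^{k-1}\ell,\quad\|B'-B\|_F\le Ckb^k\ell .$$
The first two bounds also hold with primes. The bounds for $B$ also hold for $BS=(S^TS)^{-q}$, which is a product of $k-1$ inverse factors and one identity factor.

Apply Lemma 1 to $K$, to $K'$, to the two terms of $K'-K=(A'-A)\Gamma B'+A\Gamma(B'-B)$, and to the corresponding expressions for $KS$. Outside an event of probability $C/u$, the matrices $K,K',KS,K'S'$ have Frobenius norm at most $Cu\nu\le1$, and
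$$\|K'-K\|_F+\|K'S'-KS\|_F\le Cku\nu\ell .$$
The map $K\mapsto P_K$ has bounded first and second derivatives on the Frobenius unit ball. So (4) and the bounds on the frames give (17).

**Step 4: the sketch reaches the unstable direction.** The operator $J$ is self-adjoint and positive semidefinite for the inner product $\langle x,x'\rangle_W=\langle x,(I-W)x'\rangle$. The associated norm satisfies
$$k^{-1/2}\|x\|_F\le\|x\|_W\le\sqrt2\,\|x\|_F .$$
Let $\Lambda$ be the top eigenvalue of $J$, and let $v$ be a corresponding eigenvector with $\|v\|_F=1$. Testing the Rayleigh quotient on a top eigenvector of $W$ and using $\omega\ge\frac32\mu$,
$$\Lambda\ge\frac{1-\mu\beta}{1-\omega}\ge1+c_0\omega,\qquad c_0=\frac{1-2\delta}3 .$$
Since $\Lambda(1-\langle v,Wv\rangle)=\langle v,(I-\mu H_T)v\rangle\le1$, we get $\langle v,Wv\rangle\ge c_0\omega/2$.

Let $d\in T$ keep those entries $(r+i,j)$ of $v$ for which $\omega_{ij}\ge c_0\omega/4$, and be zero elsewhere. Then $\langle v,Wv\rangle\le c_0\omega/4+2\omega\|d\|_F$, so $\|d\|_F\ge c_0/8$. Because $W^2$ acts entrywise,

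$$\langle v,(I+W)d\rangle_W=\langle v,(I-W^2)d\rangle\ge(1-\omega^2)\|d\|_F^2\ge c/k . \tag{18}$$

Let $h=e^{-k^2}$. Define $E\in\mathbb R^{(n-r)\times r}$ by $E_{ij}=\omega_{ij}^{-k}d_{r+i,j}/\sigma_j$ on the support of $d$, and zero elsewhere. Start two runs at $X_0$. At the first step, one uses $(\Omega_1,\Omega_2)$ and the other uses $(\Omega_1,\Omega_2+hE\Omega_1)$. Given $\Omega_1$ this is a Gaussian shift, so the total variation distance between the two laws is at most
$$\mathbb E\|hE\Omega_1\|_F\le h\sqrt r\,(c_0\omega/4)^{-k}\le1/k .$$

By (3), the shift replaces $K$ by $K+hd_{21}S_0^{-1}$. Outside an event of probability $C/u$, both $K$ and $KS_0$ are $O(k^{-8})$. The derivative of $P_K$ at zero is $K\mapsto\left(\begin{smallmatrix}0&K^T\\K&0\end{smallmatrix}\right)$. So by (4), the differences $z_i=P_T(X_i'-X_i)$ begin with
$$z_1=h(I+W)d+O(hk^{-8}).$$
Together with (18), this gives

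$$\langle v,z_1\rangle_W\ge ch/k,\qquad\|z_1\|_W\le Ch. \tag{19}$$

**Step 5: the two runs separate.** From the second step on, couple the runs by Step 3 while both are within $\eta$ of $Y$, and independently afterwards. Step 3 applies because $\|Z_i-Z_0\|\le2\|X_i-X_0\|_F\le4\eta$. The exceptional events up to time $\tau$ have total probability at most $C\tau/u=C/k$.

Suppose that none of them occurs and that both runs stay in the ball through time $\tau$. By (17) the sketching errors are smaller than $\eta$, so the exact projections lie within $2\eta$ of $Y$. Also $\|Z_i'-Z_i\|\le4\|z_i\|_F$. For $1\le i<\tau$, (16) and (17) give
$$\|z_{i+1}-Jz_i\|_W\le C\sqrt k\,(k^2\omega\eta+ku\nu)\|z_i\|_W\le Ck^{-9/2}\omega\|z_i\|_W .$$
Since $\tau k^{-9/2}\omega\le2k^{-3/2}$, induction from (19) gives $\|z_i\|_W\le C\Lambda^{i-1}h$. Taking inner products with $v$ and summing the errors,
$$\langle v,z_\tau\rangle_W\ge\Lambda^{\tau-1}h\,(c/k-Ck^{-3/2})\ge\frac ck\,e^{ck^3-k^2}>1 .$$
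This contradicts $\|z_\tau\|_F\le2\eta$. Hence both runs stay with probability at most $C/k$.

Let $\pi$ be the probability that the first run stays. The second stays with probability at least $\pi-1/k$. So $2\pi-1-1/k\le C/k$, and $\pi\le2/3$.

A run that leaves has moved at least $\eta/2$ from $X_0$. By Cauchy–Schwarz,
$$\sum_{i<\tau}\mathbb E\|D_i\|_F^2\ge\frac{\eta^2}{12\tau}\ge c\,\tau k^{-20}\omega^2 .$$
The first inequality in (15) now gives (13). ∎

### A.4 Proof of Theorem 1

Let $f_\circ=C_1\|\boldsymbol\varepsilon\|_2^2$. From any starting point, (11) gives

$$\mathbb Ef(X_i)\le2f(X_0)\qquad\text{for }i\le k^3/\mu. \tag{20}$$

If $f(X_0)>f_\circ$, let $\tau(X_0)$ be the least integer given by Lemma 4. Summing (11) and using (13) and (20),
$$\mathbb Ef(X_\tau)\le(1+4\mu\iota\tau-2\chi\tau)f(X_0)\le e^{-\chi\tau}f(X_0).$$
If $f(X_0)\le f_\circ$, set $\tau(X_0)=1$. Then (11) gives $\mathbb Ef(X_1)\le(1+\chi/2)f(X_0)$. In both cases,
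$$e^{\chi\tau}\,\mathbb E[f(X_\tau)-2f_\circ]\le f(X_0)-2f_\circ .$$

Define $t_0=0$ and $t_{j+1}=t_j+\tau(X_{t_j})$. By the strong Markov property, $e^{\chi t_j}(f(X_{t_j})-2f_\circ)$ is a supermartingale.

Fix $i$, and let $j^*$ be the index with $t_{j^*}\le i<t_{j^*+1}$. This is a bounded stopping time, because $t_{j+1}$ is known at time $t_j$. Therefore
$$\mathbb E\big[e^{\chi t_{j^*}}f(X_{t_{j^*}})\big]\le f(X_0)+2f_\circ e^{\chi i}.$$
Now $i-t_{j^*}\le k^3/\mu$ and $e^{\chi k^3/\mu}\le3/2$. Applying (20) from time $t_{j^*}$ gives
$$\mathbb Ef(X_i)\le3e^{-\chi i}f(X_0)+6f_\circ .$$
Taking $C_0\ge6C_1$ proves (6). ∎

### A.5 Proof of Proposition 2

On $2\times2$ matrices, let $H$ multiply the off-diagonal entries by $1+\delta$ and act on the diagonal by $\left(\begin{smallmatrix}1&\delta\\\delta&1\end{smallmatrix}\right)$. Take $\mathcal A=H^{1/2}$, $X^\star=\operatorname{diag}(0,1)$ and $X_0=\operatorname{diag}(\delta,0)$.

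A rank-one matrix near $X_0$ has the form $X=\left(\begin{smallmatrix}\delta+a&b\\b'&bb'/(\delta+a)\end{smallmatrix}\right)$. Up to cubic terms,
$$f(X)-f(X_0)=\tfrac12a^2+\tfrac{1+\delta}2(b^2+b'^2)-\tfrac{1-\delta^2}{\delta}\,bb' .$$
This form is positive definite for $\delta>1/2$. So for some $\eta>0$, we have $f(X)\ge f(X_0)+c\|X-X_0\|_F^2$ on the rank-one matrices within $2\eta$ of $X_0$.

While $\|X_i-X_0\|_F\le\eta$, we have $\sigma_2(Z_i)/\sigma_1(Z_i)\le C\mu$, and the exact step has length at most $C\mu\le\eta/2$. By Lemma 1, both the left side of (7) and the expected squared sketching error are at most $C(C\mu)^k$. Consequently a step longer than $\eta$ has probability at most $C(C\mu)^k$. By (10), the expected increase of $f$ in one step is at most $C(C\mu)^{k-1}$.

Stop the run at time $i$ or at its first exit from the ball of radius $\eta$, whichever comes first. Compare the stopped value of $f$ with $f(X_0)$. Without an exit it is no smaller. After an exit by a step of length at most $\eta$, it is larger by at least $c\eta^2$. After an exit by a longer step, it is smaller by at most $f(X_0)$.

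Taking expectations shows that the probability of an exit by time $i$ is at most $Ci(C\mu)^{2q}$. After enlarging $C$, this is at most $1/2$ in the stated range of $i$, and the proposition follows. ∎
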